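\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\ii}{\mathrm i}

\title{\LARGE\bf The Exact Number of Transitions per System Needed to Learn\\ Domain Randomized Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study domain randomized linear quadratic control when every sampled system is unlabeled and is available for only a few noisy transitions. The systems have $n$ states and depend on $d$ random parameters through an unknown Lipschitz map, with a parameter density bounded below on a box. If the learner may choose the state and input of each transition, we prove that exactly
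\[
H_\star=\min\Big\{n,\ \Big\lfloor\tfrac12+\sqrt{2d+\tfrac14}\Big\rfloor\Big\}
\]
transitions per system are needed in the worst case. With $H_\star$ transitions, a number of systems that is polynomial for fixed $d$ yields a gain that stabilizes the whole domain and is near-optimal relative to all gains with a prescribed worst-case cost. With one transition fewer, no number of systems yields any constant-factor approximation. For ordinary rollouts without resets, the required length lies between $H_\star$ and $4H_\star$. The results concern data rather than computation, and they do not require small heterogeneity.
\end{abstract}

\section{Introduction}

Domain Randomization (DR) trains one controller on many randomly drawn environments so that it transfers to an uncertain real one \cite{tobin}. Its linear quadratic version, DR-LQR, asks for a state-feedback gain with the least expected cost over a distribution of linear systems. Policy gradient methods solve this problem globally under small heterogeneity \cite{fujinami}, and stochastic variants are studied in \cite{nguyen}. Pasdar and Adib Yaghmaie \cite{pasdar} developed a Policy Iteration (PI) method for it and analyzed its stability and convergence.

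These methods evaluate each sampled system separately, through its model or its infinite-horizon cost. One motivation for PI in \cite{pasdar} is that Bellman equations avoid long rollouts, and a data-driven theory with finite-sample guarantees is left open there. For a single system, one-step transitions are indeed enough \cite{bradtke}. Under DR, however, each episode comes from a new system. Unless the learner is told the simulator parameters, in the manner of a privileged critic \cite{pinto}, it cannot tell which episodes have similar dynamics. The same difficulty arises with short records from a fleet of devices. This raises a question that precedes the choice of algorithm: how long must each system be observed?

Existing results do not answer it. In \cite{fujinami2}, data from one physical plant are used to construct the distribution. Mixtures of linear systems can be learned from short unlabeled trajectories when there are finitely many components that are well separated \cite{chen} or have linearly independent Markov parameters \cite{bakshi}. A continuum of systems has neither property. In regression with random coefficients, one observation per individual identifies the coefficient law when the response is scalar \cite{cramer,beran}, but this fails for vector responses with common regressors \cite{masten}. For unrestricted densities, injectivity of the underlying matrix Radon transform is governed by the size of the matrices \cite{ournycheva}.

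The closest work in technique is that of Amsel et al.\ \cite{amsel}. They approximate one matrix from a known $d$-dimensional linear family using $\widetilde O(\sqrt d)$ adaptive products with the matrix and its transpose, and they show that the transpose is essential. We borrow their dichotomy: a product on the right either eliminates many candidates or can be simulated from products on the left. In our setting the family is unknown, no transpose is available, and the individual systems generally cannot be identified.

In this paper, we determine the required number of transitions exactly. For $d$ randomized parameters and $n$ states it is
\begin{equation}\label{eq:H}
H_\star=\min\{n,h_d\},\quad h_d=\Big\lfloor\tfrac12+\sqrt{2d+\tfrac14}\Big\rfloor ,
\end{equation}
in the worst case over the domains of Assumption~\ref{as:dim}, provided that states and inputs can be chosen freely. At $H_\star$, polynomially many systems suffice for fixed $d$ (Theorem~\ref{thm:upper}). Below $H_\star$, two domains can produce identically distributed data while sharing no approximately optimal gain (Theorem~\ref{thm:lower}). The main tool is a quantitative Cram\'er--Wold theorem: a matrix distribution of dimension below $H(H+1)/2$ is determined by its Fourier transform on matrices of rank at most $H$ (Theorem~\ref{thm:cw}). We also show that two transitions, but not one, determine the set of jointly stabilizing gains (Theorem~\ref{thm:stab}). Finally, ordinary rollouts of length $4H_\star$ suffice, although for these we prove no polynomial sample bound (Theorem~\ref{thm:roll}).

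Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:fourier} describes the information in a short episode, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:theory} contains the theorems and their proofs. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\textbf{Notations:}
For a vector or matrix, $|X|$ is the largest absolute value of an entry. We write $\|X\|$, $\|X\|_F$ and $\rho(X)$ for the spectral norm, Frobenius norm and spectral radius, and $\langle X,Y\rangle=\Tr(X^\top Y)$. The $1$-Wasserstein distance for the norm $|\cdot|$ is $W_1$. The standard basis vectors are $e_i$, the cardinality of $V$ is $\#V$, and $[H]=\{1,\dots,H\}$. The matrix $X\oplus0$ is $X$ padded with zeros to size $n\times n$. The symbols $c_0,c_1$ denote universal constants.

\subsection{Linear Quadratic Regulator}
Let $n,m\ge1$, $p=n+m$ and $\Theta=[A\ \ B]\in\R^{n\times p}$. A \emph{transition} from the state-input pair $z=(x,u)\in\R^p$ returns
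\begin{equation}\label{eq:sys}
x^+=Ax+Bu+w=\Theta z+w,\qquad w\sim\mathcal N(0,I),
\end{equation}
with fresh noise each time. The cost weights are known and positive definite, and are scaled so that $Q\succeq I$ and $R\succeq I$. For a gain $K$, put $F=A+BK$ and $\bar Q=Q+K^\top RK$. If $\rho(F)<1$, the cost is $J(K;\Theta)=\Tr P=\Tr(\bar Q\Sigma)$, where
\[
P=\bar Q+F^\top PF,\qquad \Sigma=I+F\Sigma F^\top .
\]
Otherwise $J(K;\Theta)=\infty$.

\subsection{Domain Randomization}
A \emph{domain} is a compactly supported distribution $\D$ of $\Theta$. Its objective is $J_\D(K)=\E_\D J(K;\Theta)$. Let $\K_{js}(\D)$ be the set of gains that stabilize every system in $\supp\D$. It is the union over $\gamma\ge1$ of the compact sets
\[
\K_\gamma(\D)=\{K: J(K;\Theta)\le\gamma\ \ \forall\,\Theta\in\supp\D\}.
\]
The policy improvement map of \cite{pasdar}, written for a general domain, is
\begin{equation}\label{eq:pi}
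\begin{aligned}
\mathrm{vec}\,\mathcal I_\D(K)=-&\big(\E_\D[\Sigma\otimes(R+B^\top PB)]\big)^{-1}\\
&\times\mathrm{vec}\,\E_\D[B^\top PA\Sigma].
\end{aligned}
\end{equation}
The learner knows an integer $d\ge1$ and numbers $L,\gamma\ge1$ for which the following hold.

\begin{assumption}[At most $d$ parameters]\label{as:dim}
Every $\Theta\in\supp\D$ satisfies $|\Theta|\le L$ and
\[
\D\{\Theta':|\Theta'-\Theta|\le t\}\ge(t/L)^d,\qquad 0<t\le1 .
\]
The class of such domains is denoted by $\mathfrak D(d,L)$.
\end{assumption}

\begin{assumption}[Joint stabilizability]\label{as:stab}
$\K_\gamma(\D)\ne\emptyset$.
\end{assumption}

Assumption~\ref{as:dim} holds for some $L$ whenever $\Theta=f(\theta)$, where $f$ is Lipschitz and $\theta$ has a density bounded below on a box in $\R^d$. It also holds for finite mixtures of such laws and point masses. The map $f$ is not known to the learner.

\subsection{Unlabeled Episodes}
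In each of $M$ \emph{episodes}, a hidden system $\Theta\sim\D$ is drawn independently. The learner requests $H$ transitions \eqref{eq:sys} from it, and the system is then discarded. Each pair $z$ may be chosen at random and may depend on everything seen before. A \emph{rollout} is the special case in which each transition starts at the state returned by the previous one.

Note that $h_d$ in \eqref{eq:H} is the positive integer characterized by
\begin{equation}\label{eq:tri}
h_d(h_d-1)/2\le d<h_d(h_d+1)/2 .
\end{equation}

\section{A Fourier View of Short Episodes}\label{sec:fourier}

Let $\phi_\D(\Xi)=\E_\D\exp(\ii\langle\Xi,\Theta\rangle)$ for $\Xi\in\R^{n\times p}$. Episodes of length $H$ reveal this function on the matrices of rank at most $H$, and nothing else.

Such a matrix can be factored as $\Xi=\Gamma Z^\top$, with $\Gamma\in\R^{n\times H}$, $Z\in\R^{p\times H}$, $\|\Gamma\|_F=1$ and $\|Z\|=\|\Xi\|_F$. Request the columns of $Z$ and collect the responses in $X^+$. Then $\langle\Gamma,X^+\rangle$ equals $\langle\Xi,\Theta\rangle$ plus an independent standard normal variable. Hence
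\begin{equation}\label{eq:psi}
\psi=\exp\big(\tfrac12+\ii\langle\Gamma,X^+\rangle\big)
\end{equation}
is a bounded unbiased estimate of $\phi_\D(\Xi)$. The converse is as follows.

\begin{lemma}[Indistinguishability]\label{lem:ind}
Suppose that $\phi_\D=\phi_{\D'}$ on matrices of rank at most $H$ or, equivalently, that $\Theta Z$ has the same law under $\D$ and $\D'$ for every $Z\in\R^{p\times H}$. Then the output of any learner with episodes of length $H$ has the same law under both domains.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Condition on the learner's random seed and on the previous episodes. Each request $z_t$ is then a function of the earlier responses. With $\varphi$ the standard Gaussian density, the responses have joint density $\E_\D\prod_{t\le H}\varphi(x_t^+-\Theta z_t)$. At any given point, this depends on $\D$ only through the law of $\Theta[z_1\cdots z_H]$. Induction over episodes finishes the proof.
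\end{proof}

\section{Learning from Unlabeled Episodes}\label{sec:alg}

The algorithm estimates the domain from low-rank frequencies and then designs a gain for the estimate.

\paragraph{Scales}
For a tolerance $\varepsilon\in(0,1)$, set $H=H_\star$ and
\begin{equation}\label{eq:eps}
\varepsilon_0=\varepsilon(24p\gamma L)^{-d-1},\qquad \delta=\varepsilon_0/(33LH).
\end{equation}
For this or any other $\delta\in(0,1)$, define
\begin{equation}\label{eq:r}
r=\Big(\frac{\delta^4}{52Lp^4}\Big)^{d+1},\qquad N=2\Big(\frac{2Lp^3}{r}\Big)^d .
\end{equation}

\paragraph{Frequency law}
A \emph{Fej\'er variable} has density $\sin^2(r\xi)/(\pi r\xi^2)$ on $\R$. If $h_d\le n$, draw $j$ uniformly from $[H]$, put $\ell_j=H-j+1$, and let
\begin{equation}\label{eq:Xi}
\Xi=\sum_{i<j}g_iz_i^\top+Y_jG .
\end{equation}
Here $z_i\in\R^p$ and $Y_j\in\R^{n\times\ell_j}$ have entries uniform on $[-1,1]$, while $g_i\in\R^n$ and $G\in\R^{\ell_j\times p}$ have Fej\'er entries. All entries are independent. If $h_d>n$, let $\Xi$ itself have independent Fej\'er entries. In both cases $\Xi$ has rank at most $H$. Call its law $\Pi$, and put
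\[
\Delta(\D,\D')^2=\E_{\Xi\sim\Pi}|\phi_\D(\Xi)-\phi_{\D'}(\Xi)|^2 .
\]

\begin{algorithm}[t]
\caption{DR-LQR from $H_\star$ transitions per system}\label{alg}
\KwIn{$d,L,\gamma,\varepsilon$, weights $Q,R$, number of episodes $M$}
\For{$k=1,\dots,M$}{
Draw $\Xi_k\sim\Pi$ and compute $\psi_k$ from one episode by \eqref{eq:psi}\;}
Let $\widehat\D$ minimize $\frac1M\sum_k|\psi_k-\phi_{\D'}(\Xi_k)|^2$ over $\D'\in\mathfrak D(d,L)$\;
Let $\widehat K$ minimize $J_{\widehat\D}$ over $\K_{2\gamma}(\widehat\D)$, with $\widehat K=0$ if this set is empty\;
\KwOut{$\widehat\D$, $\widehat K$}
\end{algorithm}

Both minimizations in Algorithm~\ref{alg} are of continuous functions on compact sets (see Lemma~\ref{lem:net}). We make no claim about their running time.

\section{Theoretical Analysis}\label{sec:theory}

We establish in turn (i) recovery of the domain from low-rank frequencies, (ii) sufficiency of $H_\star$ transitions, (iii) the requirement for stability alone, (iv) necessity of $H_\star$ transitions, and (v) the extension to rollouts.

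\subsection{Recovery from Low-Rank Frequencies}

We start with two elementary facts.

\begin{lemma}[Compactness and covering]\label{lem:net}
The class $\mathfrak D(d,L)$ is compact under $W_1$. For $\D,\D'\in\mathfrak D(d,L)$, the union of the two supports has a subset $\mathcal T$ with $\#\mathcal T\le N$ such that every point of the union is within $r/p^3$ of $\mathcal T$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
The distributions on $\{|\Theta|\le L\}$ form a compact set. Let $\D_i\to\D$ with $\D_i\in\mathfrak D(d,L)$. Each $\Theta\in\supp\D$ is a limit of points $\Theta_i\in\supp\D_i$. For $t'<t$, the closed $t$-ball at $\Theta$ eventually contains the $t'$-ball at $\Theta_i$, so its $\D$-mass is at least $(t'/L)^d$. Thus the class is closed.

In each support, take a maximal set of points at mutual distances above $r/p^3$. The balls of radius $r/(2p^3)$ around them are disjoint, so there are at most $N/2$ points. Let $\mathcal T$ be the union of the two sets.
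\end{proof}

The next lemma pairs uniform noise with Fej\'er frequencies, an identity familiar from random features \cite{rahimi}.

\begin{lemma}[Smoothed projections]\label{lem:smooth}
Let $\D,\D'\in\mathfrak D(d,L)$. Let $S:\R^{n\times p}\to\R^q$ be linear, with $q\le p^2$ and $|SX|\le p|X|$ for all $X$. Let $v$ be uniform on $[-r,r]^q$ and independent of $\Theta$, and let $f$ be the difference of the densities of $S\Theta+v$ under $\D$ and $\D'$. Then
\[
\|f\|_{L^1}^2\le3N\,\E|\phi_\D(S^*\xi)-\phi_{\D'}(S^*\xi)|^2,
\]
where $S^*$ is the adjoint and $\xi\in\R^q$ has independent Fej\'er entries.
\end{lemma}

\begin{proof}[\textbf{Proof}]
By Plancherel's theorem, the expectation equals $(2r)^q\|f\|_{L^2}^2$. The function $f$ vanishes outside the cubes of half-width $r(1+1/q)$ centered at $ST$, $T\in\mathcal T$. Their total volume is at most $3N(2r)^q$. Apply the Cauchy--Schwarz inequality.
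\end{proof}

\begin{theorem}[Low-Rank Cram\'er--Wold Inequality]\label{thm:cw}
Let $H=H_\star$ and $\delta\in(0,1)$. For all $\D,\D'\in\mathfrak D(d,L)$,
\begin{equation}\label{eq:cw}
W_1(\D,\D')\le32LH\delta+LH\sqrt{3N}\,\Delta(\D,\D').
\end{equation}
In particular, if $\phi_\D=\phi_{\D'}$ on matrices of rank at most $H_\star$, then $\D=\D'$.
\end{theorem}

\begin{proof}[\textbf{Proof}]
The last claim follows from \eqref{eq:cw} by letting $\delta\to0$.

Suppose first that $h_d>n$, and apply Lemma~\ref{lem:smooth} with $S$ the identity. The two smoothed variables can be coupled to agree with probability $1-\frac12\|f\|_{L^1}$. Hence $W_1\le2r+L\|f\|_{L^1}$, which implies \eqref{eq:cw}.

Now let $H=h_d\le n$, so that $\nu:=\sum_j\ell_j=H(H+1)/2\ge d+1$. We construct a randomized procedure that rounds $\Theta$ to a nearby point of $\mathcal T$. It stops at one of $H$ stages, and its outcome at stage $j$ depends on $\Theta$ only through $j-1$ right products and $\ell_j$ left products. The procedure is used only in this proof. Order $\mathcal T$ once, and use this order for all choices below, which makes them measurable.

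\emph{Step 1: measurements.}
Fix $\Theta$ in either support, and $\bar\Theta\in\mathcal T$ with $|\Theta-\bar\Theta|\le r/p^3$. For $j\in[H]$, draw independently and uniformly
\begin{gather*}
z_j\in[-1,1]^p,\qquad Y_j\in[-1,1]^{n\times\ell_j},\\
v_j\in[-r,r]^n,\qquad E_j\in[-r,r]^{\ell_j\times p}.
\end{gather*}
Put $y_j=\Theta z_j+v_j$ and $X_j=Y_j^\top\Theta+E_j$. The vector
\begin{equation}\label{eq:two}
t_j:=Y_j^\top y_j+E_jz_j=X_jz_j+Y_j^\top v_j
\end{equation}
can be computed from either of these two measurements. Define the candidate sets $V_0=\mathcal T$ and
\[
V_j=\{T\in V_{j-1}:|Tz_j-y_j|\le2r\}.
\]
All of them contain $\bar\Theta$. Set $D_j=\delta^2\big(\delta^2/(13pr)\big)^{\ell_j}$. Since $(d+1)(\nu-d)\ge\nu$, \eqref{eq:r} gives $r^{\nu-d}\le(\delta^4/(52Lp^4))^\nu$. Therefore
\begin{equation}\label{eq:budget}
\prod_{j}D_j\ge\frac{\delta^{4\nu}}{(13pr)^{\nu}}\ge\frac{(4Lp^3)^\nu}{r^d}\ge N .
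\end{equation}

\emph{Step 2: stopping.}
For $z\in[-1,1]^p$, call $T\in V_{j-1}$ \emph{crowded at $z$} if at least $\#V_{j-1}/D_j$ elements $T'\in V_{j-1}$ satisfy $|T'z-Tz|\le4r$. Among the vectors $Tz$ with $T$ crowded, greedily select a maximal set $\mathcal C_j(z)$ with mutual distances above $8r$. The $4r$-balls around its elements are disjoint, so
\begin{equation}\label{eq:list}
\#\mathcal C_j(z)\le D_j .
\end{equation}
Say that test $j$ \emph{succeeds} if $|t_j-Y_j^\top c|\le11pr$ for some $c\in\mathcal C_j(z_j)$.

Some test always succeeds. Indeed, $\#V_j\ge\#V_{j-1}/D_j$ for some $j$, since otherwise \eqref{eq:budget} would give $\#V_H<1$. For this $j$, the matrix $\bar\Theta$ is crowded at $z_j$. Hence some $c\in\mathcal C_j(z_j)$ has $|\bar\Theta z_j-c|\le8r$, and so $|y_j-c|\le10r$. The first expression in \eqref{eq:two} gives $|t_j-Y_j^\top c|\le11pr$. Let $\tau$ be the index of the first successful test.

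\emph{Step 3: rounding.}
Let $\vol$ be the uniform probability on $[-1,1]^p$. Let $\mathcal G_j$ be the set of $z$ in this cube for which
\[
|X_jz-Y_j^\top c|\le12pr\quad\text{for some }c\in\mathcal C_j(z),
\]
and let $c_j(z)$ be the first such $c$. Define $T_j$ as the first $T\in\mathcal T$ with
\begin{equation}\label{eq:dec}
\vol\{z\in\mathcal G_j:|c_j(z)-Tz|>2\delta^2\}\le\delta/4,
\end{equation}
or as the first element of $\mathcal T$ if there is none. Both $\mathcal G_j$ and $T_j$ are functions of $(V_{j-1},Y_j,X_j)$. The procedure outputs $T_\tau$. We claim that
\begin{equation}\label{eq:round}
\E|T_\tau-\Theta|\le16LH\delta .
\end{equation}
We use the following bound. If $a$ has independent entries uniform on $[-1,1]$ and $b\neq0$, then
\begin{equation}\label{eq:anti}
\PP(|a^\top b|\le t)\le t/|b| ,
\end{equation}
as one sees by conditioning on all entries but one.

If test $j$ succeeds, the second expression in \eqref{eq:two} shows that $z_j\in\mathcal G_j$. As $z_j$ is independent of $\mathcal G_j$,
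\begin{equation}\label{eq:f1}
\PP(\tau=j,\ \vol\mathcal G_j<\delta)\le\delta .
\end{equation}
Next let $\mathcal B_j=\{z\in\mathcal G_j:|c_j(z)-\Theta z|>\delta^2\}$. If $z\in\mathcal B_j$, then some $c\in\mathcal C_j(z)$ satisfies both $|\Theta z-c|>\delta^2$ and $|Y_j^\top(\Theta z-c)|\le13pr$. For fixed $z$, the set $\mathcal C_j(z)$ is independent of $Y_j$. Applying \eqref{eq:anti} to each column of $Y_j$ and using \eqref{eq:list},
\[
\PP(z\in\mathcal B_j)\le D_j(13pr/\delta^2)^{\ell_j}=\delta^2 .
\]
Fubini's theorem and Markov's inequality give
\begin{equation}\label{eq:f2}
\PP(\vol\mathcal B_j>\delta/4)\le4\delta .
\end{equation}
Suppose that $\vol\mathcal G_j\ge\delta$ and $\vol\mathcal B_j\le\delta/4$. Since $r\le\delta^2$, the matrix $\bar\Theta$ satisfies \eqref{eq:dec}, and hence so does $T_j$. It follows that $|(T_j-\Theta)z|\le3\delta^2$ on a set of volume at least $\delta/2$. Applying \eqref{eq:anti} to each nonzero row of $T_j-\Theta$ gives $|T_j-\Theta|\le6\delta$. By \eqref{eq:f1} and \eqref{eq:f2}, the event $|T_\tau-\Theta|>6\delta$ has probability at most $5H\delta$. The error never exceeds $2L$, so \eqref{eq:round} follows.

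\emph{Step 4: comparing the domains.}
Now draw $\Theta$ from $\D$ or $\D'$, independently of the variables in Step 1. Put
\begin{align*}
O_j&=(y_1,\dots,y_{j-1},X_j),\\
\omega_j&=\big((z_i,Y_i)_{i\le j},\,(E_i)_{i<j},\,v_j\big).
\end{align*}
Evaluate tests $1,\dots,j-1$ by the first expression in \eqref{eq:two}, and test $j$ by the second. This shows that each event $\{\tau=j,\,T_j=T\}$ is determined by $(O_j,\omega_j)$, through the same rule under both domains. Moreover,
\[
O_j=S_j\Theta+(v_1,\dots,v_{j-1},E_j),
\]
where $S_j\Theta=(\Theta z_1,\dots,\Theta z_{j-1},Y_j^\top\Theta)$. The noise term, $\omega_j$ and $\Theta$ are mutually independent.

Given $\omega_j$, the map $S_j$ satisfies the hypotheses of Lemma~\ref{lem:smooth}, and $S_j^*\xi$ is the matrix \eqref{eq:Xi}. Write $\Delta_j$ for $\Delta$ with the index in \eqref{eq:Xi} fixed at $j$. Averaging over $\omega_j$ and using Jensen's inequality,
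\[
\sum_{T\in\mathcal T}\big|(\PP_\D-\PP_{\D'})(\tau=j,\,T_j=T)\big|\le\sqrt{3N}\,\Delta_j .
\]
Since $\sum_j\Delta_j\le H\Delta$ and $\mathcal T$ has diameter at most $2L$, the two laws of $T_\tau$ are within $LH\sqrt{3N}\Delta$ in $W_1$. Adding \eqref{eq:round} once for each domain proves \eqref{eq:cw}.
\end{proof}

The threshold comes from \eqref{eq:budget}. Stage $j$ has room for $H-j+1$ left products, and these numbers sum to $H(H+1)/2$.

\subsection{Sufficiency}

We next control the statistical error and transfer it to the control objective.

\begin{lemma}[Estimation]\label{lem:est}
Let $\D\in\mathfrak D(d,L)$ and $\beta\in(0,1)$. If
\begin{equation}\label{eq:M}
M\ge(pL\gamma/\varepsilon)^{c_0d^3}\log(2/\beta),
\end{equation}
then $W_1(\widehat\D,\D)\le\varepsilon_0$ with probability at least $1-\beta$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Since $\psi_k$ is unbiased, the loss minimized in Algorithm~\ref{alg} has mean $\Delta(\D,\D')^2$ plus a constant. The loss is the integral of $\frac1M\sum_kf_k$ against $\D'\otimes\D'$, where
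\[
f_k(\Theta,\Theta')=\mathrm{Re}\Big[\big(\psi_k-e^{\ii\langle\Xi_k,\Theta\rangle}\big)\overline{\big(\psi_k-e^{\ii\langle\Xi_k,\Theta'\rangle}\big)}\Big].
\]
We have $|f_k|\le9$. Put $\eta=\delta^2/(114N)$ and $a=r\eta^2/(4p^6)$. Moving both arguments by at most $a$ changes $f_k$ by at most $6b_k$, where $b_k=\min\{2,\,ap\sum_i|\xi_i|\}$ and the sum is over the at most $p^2$ Fej\'er variables in $\Xi_k$. These satisfy $\PP(|\xi_i|>t)\le1/(rt)$, so $\E|\xi_i|^{1/2}\le2/\sqrt r$. Using $\min\{2,t\}\le\sqrt{2t}$, we obtain $\E b_k\le2p^3\sqrt{a/r}=\eta$.

Take an $a$-net of $[-L,L]^{2np}$ with at most $(3L/a)^{2p^2}$ points. Suppose that
\begin{equation}\label{eq:hoef}
M\ge c_1\eta^{-2}\big(p^2\log(3L/a)+\log(2/\beta)\big).
\end{equation}
By Hoeffding's inequality, with probability at least $1-\beta$, the averages of $b_k$ and of $f_k$ at all net points are within $\eta$ of their means. The loss is then within $19\eta$ of its mean, uniformly in $\D'$. Hence $\Delta(\D,\widehat\D)^2\le38\eta=\delta^2/(3N)$, and Theorem~\ref{thm:cw} gives $W_1\le33LH\delta=\varepsilon_0$.

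Finally, by \eqref{eq:eps} and \eqref{eq:r}, the quantities $1/\delta$, $1/r$ and $N$ are bounded by powers of $pL\gamma/\varepsilon\ge2$ with exponents $O(d)$, $O(d^2)$ and $O(d^3)$. Thus \eqref{eq:M} implies \eqref{eq:hoef}.
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\D,\widehat\D\in\mathfrak D(d,L)$ satisfy $W_1(\widehat\D,\D)\le\varepsilon_0$. Then
\[
\K_\gamma(\D)\subseteq\K_{2\gamma}(\widehat\D)\subseteq\K_{4\gamma}(\D),
\]
and $|J_{\widehat\D}-J_\D|\le\varepsilon/2$ on $\K_{2\gamma}(\widehat\D)$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
We first show that, with $1/\infty=0$,
\begin{equation}\label{eq:lip}
\Big|\frac1{J(K;\Theta)}-\frac1{J(K;\Theta')}\Big|\le3\|\Theta-\Theta'\|\le3p|\Theta-\Theta'| .
\end{equation}
Let $J,J'$ be the two costs, $F,F'$ the closed-loop matrices, and $\kappa=\|\Theta-\Theta'\|$. By symmetry it suffices to prove $1/J'\ge1/J-3\kappa$, and we may assume $3\kappa<1/J\le1$. From $P\preceq JI$ and $\bar Q\succeq I+K^\top K$ we get
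\[
F^\top PF\preceq J\bar Q,\qquad (F'-F)^\top P(F'-F)\preceq J\kappa^2\bar Q .
\]
The Cauchy--Schwarz inequality then gives $P-F'^\top PF'\succeq(1-3J\kappa)\bar Q\succ0$. So $F'$ is stable and $J'\le J/(1-3J\kappa)$, which proves \eqref{eq:lip}.

Put $t=1/(24p\gamma)$. If a point of one support were farther than $2t$ from the other, Assumption~\ref{as:dim} would give $W_1>t(t/L)^d\ge\varepsilon_0$. Thus each support lies within $2t$ of the other. By \eqref{eq:lip}, the minima of $1/J(K;\cdot)$ over the two supports differ by at most $1/(4\gamma)$, which gives the inclusions. For $K\in\K_{2\gamma}(\widehat\D)$, the function $J(K;\cdot)$ is at most $4\gamma$ on the union of the supports. By \eqref{eq:lip} it is $48p\gamma^2$-Lipschitz there, and $48p\gamma^2\varepsilon_0\le\varepsilon/2$.
\end{proof}

\begin{theorem}[$H_\star$ Transitions Suffice]\label{thm:upper}
Let Assumptions~\ref{as:dim} and \ref{as:stab} hold, let $\varepsilon,\beta\in(0,1)$, and let $M$ satisfy \eqref{eq:M}. Algorithm~\ref{alg} uses $H_\star$ transitions per system, and with probability at least $1-\beta$ it returns $\widehat K\in\K_{4\gamma}(\D)\subseteq\K_{js}(\D)$ with
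\[
J_\D(\widehat K)\le\min_{K\in\K_\gamma(\D)}J_\D(K)+\varepsilon .
\]
\end{theorem}

\begin{proof}[\textbf{Proof}]
Work on the event of Lemma~\ref{lem:est}. By Lemma~\ref{lem:transfer}, every $K\in\K_\gamma(\D)$ is feasible in the last step of the algorithm, and $\widehat K\in\K_{4\gamma}(\D)$. Furthermore,
$J_\D(\widehat K)\le J_{\widehat\D}(\widehat K)+\varepsilon/2\le J_{\widehat\D}(K)+\varepsilon/2\le J_\D(K)+\varepsilon$.
\end{proof}

If $J_\D$ attains its minimum over $\K_{js}(\D)$, the comparator equals that minimum for all large $\gamma$. The requests are nonadaptive but may be large. By the Fej\'er tail bound, their size is polynomial in $M$, $p$, $1/r$ and $1/\beta$ with probability at least $1-\beta$.

The same data support policy iteration at all gains in $\K_\gamma(\D)$ simultaneously.

\begin{corollary}[Data-Driven Policy Improvement]
On the event of Lemma~\ref{lem:est}, every $K\in\K_\gamma(\D)$ satisfies $\|\mathcal I_{\widehat\D}(K)-\mathcal I_\D(K)\|_F\le C'\varepsilon$, where $C'$ depends only on $n,m,L,\gamma,Q,R$.
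\end{corollary}

\begin{proof}[\textbf{Proof}]
The integrands in \eqref{eq:pi} are smooth on the open set of stable pairs $(K,\Theta)$. They are therefore bounded and Lipschitz on the compact subset where $J(K;\Theta)\le4\gamma$ and $|\Theta|\le L$. By Lemma~\ref{lem:transfer}, both expectations change by $O(\varepsilon_0)$. The inverted matrix is $\succeq I$ under either domain.
\end{proof}

\subsection{Closed-Loop Stability}

Both lower bounds hide one bit in the determinant of an orthogonal matrix. For $h=2$, the following symmetry is the one behind \'Asgeirsson's mean value theorem \cite{asg}.

\begin{lemma}[Hidden orientation]\label{lem:orient}
Let $H<h$ and $Z\in\R^{h\times H}$. If $U$ is uniform on one of the two components of the orthogonal group $O(h)$, the law of $UZ$ does not depend on the component.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Some reflection $S$ fixes every column of $Z$. The map $U\mapsto US$ exchanges the two uniform laws and preserves $UZ$.
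\end{proof}

Each component is a compact connected analytic manifold of dimension $h(h-1)/2$. Hence finite mixtures of affine images of these laws and point masses belong to $\mathfrak D(d,L)$ for some $L$, provided that $h(h-1)/2\le d$. In the constructions below, $B$ has first column $b$ and all other columns zero, and $k^\top$ is the first row of $K$. Thus $A+BK=A+bk^\top$.

\begin{theorem}[Stability Needs Two Transitions]\label{thm:stab}
\leavevmode
\begin{enumerate}
\item For any domain $\D$, the response laws of episodes of length two determine $\K_{js}(\D)$.
\item For $n\ge2$ and some $L$, there are $\D_+,\D_-\in\mathfrak D(1,L)$ that satisfy the hypothesis of Lemma~\ref{lem:ind} with $H=1$, such that each is jointly stabilizable but every gain has infinite cost on at least one of them.
\end{enumerate}
\end{theorem}

\begin{proof}[\textbf{Proof}]
1) By \eqref{eq:psi}, the response laws determine the law of $\Theta Z$ for every $Z\in\R^{p\times2}$. They therefore determine its support, which is $\{\Theta Z:\Theta\in\supp\D\}$ by compactness. Taking real and imaginary parts, they determine $\{\Theta z:\Theta\in\supp\D\}$ for every $z\in\mathbb C^p$. Finally, $K\notin\K_{js}(\D)$ exactly when there are $x\in\mathbb C^n\setminus\{0\}$ and $|\mu|\ge1$ such that this set, for $z=(x,Kx)$, contains $\mu x$.

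2) For $s=\pm1$ and $U\in O(2)$, define the system of \emph{type} $s$ by
\[
A=\tfrac35\big(e_2e_1^\top-\tfrac12e_1e_2^\top+U\big)\oplus0,\qquad b=\tfrac{3s}{10}e_1 .
\]
For $\sigma=\pm1$, let $\D_\sigma$ be the equal mixture of type $\sigma$ with $U$ a uniform rotation and type $-\sigma$ with $U$ a uniform reflection. Lemma~\ref{lem:orient}, applied to each type, gives the hypothesis of Lemma~\ref{lem:ind}.

Only the leading $2\times2$ block of the closed loop can have nonzero eigenvalues. Take $k=\sigma e_2$. For type $\sigma$ and the rotation by $\vartheta$, this block is $\frac35(e_2e_1^\top+U)$. Its eigenvalues are
\[
\tfrac35\big(\cos\vartheta\pm\sqrt{-\sin\vartheta(1+\sin\vartheta)}\big),
\]
of modulus at most $9/10$. For type $-\sigma$ and a reflection $U$, the block is $\frac35(e_2e_1^\top-e_1e_2^\top+U)$, with zero trace and determinant. So $\D_\sigma$ is jointly stabilizable.

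Now let $k$ be arbitrary with $\sigma k_2\le0$. For type $\sigma$ and $\vartheta=\pi/2$, the block has determinant $\frac9{25}(3-\sigma k_2)>1$. An interval of rotations is then unstable, and $J_{\D_\sigma}(K)=\infty$. Every $k$ has $\sigma k_2\le0$ for some $\sigma$.
\end{proof}

\subsection{Necessity}

Optimality is harder than stability, and the requirement grows with the number of parameters.

\begin{theorem}[$H_\star$ Transitions Are Necessary]\label{thm:lower}
Fix $n,m,d,Q,R$, an integer $1\le H<H_\star$, and $C\ge1$. There are $L,\gamma$ and domains $\D_+,\D_-$ satisfying Assumptions~\ref{as:dim} and \ref{as:stab} with the following property. For every learner that uses any number of episodes of length $H$, there is $\D\in\{\D_+,\D_-\}$ under which, with probability at least $1/2$, its output satisfies
\[
J_\D(\widehat K)>C\min_{K\in\K_\gamma(\D)}J_\D(K).
\]
If $n\ge3$, one gain stabilizes both domains and may be given to the learner.
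\end{theorem}

\begin{proof}[\textbf{Proof}]
By Lemma~\ref{lem:ind}, it is enough to find two indistinguishable domains such that no gain is within a factor $C$ of the minimum on both. If $n=2$, then $H=1$ and Theorem~\ref{thm:stab} provides them. Let $n\ge3$ and $h=H+1$. Then $2\le h\le n$, and $h(h-1)/2\le d$ by \eqref{eq:tri}. Let $K_\pm$ have first row $\pm e_1^\top$ and all other rows zero.

\emph{Step 1: an invisible slow mode.}
Let $\mathcal O_0$ be the component of $O(h)$ containing $-I$, and let $\mathcal O_1$ be the other. Consider the matrices
\[
F_0=\tfrac12(I+U),\qquad F_1=\tfrac12(I-e_1e_1^\top+U),
\]
both of norm at most one. By strict convexity of the Euclidean norm, $\rho(F_0)=1$ exactly when $U$ fixes a nonzero vector. Likewise, $\rho(F_1)=1$ exactly when $U$ fixes a nonzero vector orthogonal to $e_1$.

Both conditions are algebraic in $U$. The first fails at $-I$. The second fails at $\mathrm{diag}(\pm1,-I_{h-1})$, and one of these two matrices lies in each component. Thus $\rho(F_0)<1$ almost everywhere on $\mathcal O_0$, and $\rho(F_1)<1$ almost everywhere on both components. In contrast, every $U\in\mathcal O_1$ has $\det(-U)=-1$, so $U$ and $F_0$ have the eigenvalue $1$.

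For $\lambda\in(0,1)$ and $s=\pm1$, define the system of type $s$ by
\[
A=\tfrac\lambda2\big(I+U-\tfrac12e_1e_1^\top\big)\oplus0,\qquad b=-\tfrac{s\lambda}4e_1 .
\]
Its closed loop is $\lambda F_1\oplus0$ under $K_s$, and $\lambda F_0\oplus0$ under $K_{-s}$. Both are stable for every $U$. Let $\mathcal M_\sigma$ be the equal mixture of type $\sigma$ with $U$ uniform on $\mathcal O_1$ and type $-\sigma$ with $U$ uniform on $\mathcal O_0$.

Put $\kappa=1/(1-\lambda^2)$. For a closed loop $\lambda F$ with $\|F\|\le1$,
\[
\kappa^{-1}\Tr\Sigma=(1-\lambda^2)\sum_{t\ge0}\lambda^{2t}\|F^t\|_F^2\le n .
\]
This tends to zero as $\lambda\to1$ if $\rho(F)<1$, and it is at least one if $\rho(F)=1$. By dominated convergence, we can fix $\lambda$ so that
\[
J_{\mathcal M_\sigma}(K_\sigma)\le\kappa/(20C),\qquad\sigma=\pm1 .
\]
Under $K_{-\sigma}$, every system of type $\sigma$ with $U\in\mathcal O_1$ has $\Tr\Sigma\ge\kappa$. Note that $J\ge\Tr\Sigma$ and that $\Sigma$ depends on $K$ only through $k$. By uniform continuity, there are disjoint open neighborhoods $\Omega_\pm$ of $\pm e_1$ such that
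\[
J_{\mathcal M_\sigma}(K)\ge\kappa/4\qquad\text{whenever }k\in\Omega_{-\sigma}.
\]

\emph{Step 2: excluding compromise gains.}
For $\zeta\in(0,1)$, introduce $n+1$ further systems $(A,b)$. The first $n$ are $(0,e_1/(1+\zeta))$ and $(0,e_i/\zeta)$ for $2\le i\le n$. They are stabilized exactly when $|k_1|<1+\zeta$ and $|k_i|<\zeta$ for $i\ge2$. The last is
\[
A=\begin{bmatrix}0&1&0\\-a_1&0&1\\0&0&0\end{bmatrix}\oplus0,\qquad b=-\tfrac12e_1-\tfrac14e_3,
\]
with $a_1=(17-\zeta)/16$. For $k=k_1e_1$, the leading block of its closed loop has characteristic polynomial $\mu^3+a_2\mu^2+a_1\mu+a_0$, where $a_2=k_1/2$ and $a_0=k_1/4$. The Jury conditions
\[
|a_0+a_2|<1+a_1,\qquad |a_1-a_0a_2|<1-a_0^2
\]
hold at $k_1=\pm1$. Hence $K_+$ and $K_-$ stabilize all $n+1$ systems.

Vectors $k$ that stabilize all of these systems are bounded. Consider a limit of such vectors as $\zeta\to0$. It has the form $k_1e_1$ with $|k_1|\le1$. The roots $\mu_i$ of the limiting cubic lie in the closed unit disk, so
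\[
0\le\prod_{i<j}(1-\mu_i\mu_j)=1-a_1+a_0a_2-a_0^2=\frac{k_1^2-1}{16}.
\]
The limit is therefore $\pm e_1$. Fix $\zeta$ so small that every such $k$ lies in $\Omega_+\cup\Omega_-$, and let $\mathcal A$ be the uniform law on the $n+1$ systems.

\emph{Step 3: the two domains.}
Set $\D_\sigma=(1-\alpha)\mathcal M_\sigma+\alpha\mathcal A$, with $\alpha\in(0,\frac12]$ so small that $J_{\D_\sigma}(K_\sigma)\le\kappa/(10C)$ for both signs. The domains are indistinguishable by Lemma~\ref{lem:orient}. For large $L$ and $\gamma$, both belong to $\mathfrak D(d,L)$, and $K_\pm\in\K_\gamma(\D_\sigma)$. If $k\notin\Omega_\sigma$, then either $k\in\Omega_{-\sigma}$ or an atom of $\mathcal A$ is unstable. In both cases,
\[
J_{\D_\sigma}(K)\ge\kappa/8>C\,J_{\D_\sigma}(K_\sigma).
\]
Since $\Omega_+\cap\Omega_-=\emptyset$, the proof is complete.
\end{proof}

The obstruction lies in policy evaluation. For $n\ge3$, a learner that is handed the two stabilizing gains $K_\pm$ cannot tell which is better, although their costs differ by an arbitrarily large factor. This applies to every method that reads only these episodes, whether it fits models, value functions or gradients.

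\subsection{Rollouts without Resets}

Theorem~\ref{thm:lower} covers rollouts as a special case. The next result shows that its order is right for them as well. The proof relies on the nondegenerate Gaussian process noise.

\begin{theorem}[Rollout Length]\label{thm:roll}
Fix any gain $K_0$. Suppose that each episode is a rollout of length $4H_\star$, with $x_0\sim\mathcal N(0,I)$ and $u_t\sim\mathcal N(K_0x_t,I)$. For all $\varepsilon,\beta\in(0,1)$, there are a finite $M$ and a learner whose output satisfies the guarantee of Theorem~\ref{thm:upper} for every domain obeying Assumptions~\ref{as:dim} and \ref{as:stab}.
\end{theorem}

\begin{proof}[\textbf{Proof}]
Let $H=H_\star$ and $z_t=(x_t,u_t)$. Up to a positive factor that does not depend on $\D$, the density of a rollout is
\begin{equation}\label{eq:dens}
\E_\D\exp\big(\langle\Theta,S_1\rangle-\tfrac12\Tr(\Theta S_0\Theta^\top)\big),
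\end{equation}
where $S_0=\sum_{t<4H}z_tz_t^\top$ and $S_1=\sum_{t<4H}x_{t+1}z_t^\top$. This is an entire function of $(z_0,\dots,z_{4H-1},x_{4H})$. The rollout law therefore determines its values at complex arguments, with transposes taken without conjugation.

Given $\Xi$ of rank at most $H$, write $\ii\Xi=2\sum_{j\le H}b_ja_j^\top$ with $a_j\in\mathbb C^p$ and $b_j\in\mathbb C^n$. Let $\tilde b_j=(b_j,0)\in\mathbb C^p$, let $a_j'$ be the state part of $a_j$, and put $\alpha_j=(-1)^j\ii$. Take $z_0,\dots,z_{4H-1}$ to be
\[
a_1,\tilde b_1,\dots,a_H,\tilde b_H,\ \ \alpha_1a_1,-\alpha_1\tilde b_1,\dots,\alpha_Ha_H,-\alpha_H\tilde b_H,
\]
and take $x_{4H}=(\alpha_1/\alpha_H)a_1'$. Since $\alpha_j^2=-1$, we have $S_0=0$. In $S_1$, the term $b_ja_j^\top$ has coefficient $1-\alpha_j^2=2$. For $j<H$, the term $a_{j+1}'\tilde b_j^\top$ has coefficient $1-\alpha_j\alpha_{j+1}=0$. The two remaining terms, $\alpha_1a_1'\tilde b_H^\top$ and $-\alpha_Hx_{4H}\tilde b_H^\top$, cancel. So $S_1=\ii\Xi$, and \eqref{eq:dens} equals $\phi_\D(\Xi)$. By Theorem~\ref{thm:cw}, distinct members of $\mathfrak D(d,L)$ have distinct rollout laws $\PP_\D$.

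Choose continuous functions $f_1,f_2,\dots$ of a rollout, bounded by one, that separate probability laws. Put $\varrho(\PP,\PP')=\sum_i2^{-i}|\E_\PP f_i-\E_{\PP'}f_i|$. The function $\varrho(\PP_\D,\PP_{\D'})$ is continuous and positive on the compact set of pairs in $\mathfrak D(d,L)$ with $W_1\ge\varepsilon_0$. It is thus bounded below there by some $\varrho_0>0$.

Let $\widehat\D\in\mathfrak D(d,L)$ minimize the $\varrho$-distance from its rollout law to the empirical one. Then $\E\varrho(\PP_{\widehat\D},\PP_\D)\le2/\sqrt M$. For $M\ge4/(\beta\varrho_0)^2$, Markov's inequality gives $W_1(\widehat\D,\D)\le\varepsilon_0$ with probability at least $1-\beta$. Apply the last step of Algorithm~\ref{alg} and conclude as in Theorem~\ref{thm:upper}.
\end{proof}

\section{Examples}\label{sec:ex}

The inverted pendulum of \cite{pasdar}, with random mass and length, has $n=d=2$ and $H_\star=2$. A chain of $50$ coupled, individually actuated pendulums, each with its own random mass and length, has $n=d=100$ and $m=50$. Here $H_\star=14$, whereas identifying one unstructured pair $(A,B)$ of this size takes $150$ transitions even without noise. The value $14$ does not depend on the sampling period or on the mixing time of the closed loop.

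Learning the domain does not amount to identifying its members. If $d$ entries in one row of $\Theta$ are randomized independently, $H<d$ transitions give only $H$ equations for them. This family also shows that $H_\star$ is a worst-case quantity. A learner who knows that only one row varies needs just one transition per system, by the classical Cram\'er--Wold theorem.

\section{Conclusion}\label{sec:con}

With freely chosen states and inputs, learning DR-LQR from unlabeled systems takes exactly $H_\star$ transitions per system in the worst case. This is about $\sqrt{2d}$ for $d$ randomized parameters, and never more than $n$. At this length, polynomially many systems give accurate policy improvement steps and a near-optimal jointly stabilizing gain for fixed $d$. Below it, additional systems cannot compensate.

Three questions remain open here. The exact length for rollouts without resets is determined only within a factor of four. The exponent $O(d^3)$ in the number of systems has not been optimized. Finally, we do not know whether a computationally efficient learner exists at the threshold.

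\end{document}
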